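# ON THE ATTAINABLE ORDER OF MULTISTEP METHODS WITH BACK PROJECTION TO THE NEWTON PATH

Claude

*Autonomous unpublished manuscript*

**Abstract** Bock, Kostina and Schlöder proposed to follow the Newton path by multistep methods and argued that back projection makes stability considerations unnecessary. We show that an order barrier of Dahlquist type appears when the back projections contract by a fixed factor $\theta$. If only this factor is known, the highest order attainable from the last $k$ solution values on a uniform grid, with an error constant independent of the dimension, is asymptotic to $\sqrt{2k\log(1/\theta)}$ as $k\to\infty$. This holds for linear and nonlinear predictors alike. If the Jacobian is frozen and a fixed number $L$ of linear formulas is used cyclically, the barrier is asymptotic to $\sqrt{2kLg}$. Here $g$ is the value at $1$ of the Green's function of a star-shaped spectral inclusion set for the back projections.

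## 1. INTRODUCTION

A damped Newton method for $F(x)=0$ can be read as Euler's method for the Newton path. Bock, Kostina and Schlöder [2] base their restrictive monotonicity test on this reading. They raise the order by "back projections", which are simplified Newton steps towards the path. In Section 7 of [2] they suggest going further with multistep methods that use solution values and evaluate derivatives only occasionally. They argue that back projection suppresses error propagation, so that only consistency matters in the design of such methods.

This is correct if the Jacobian is renewed so often that the contraction factor tends to zero with the stepsize. Their contractivity test, however, only keeps that factor below a constant. The present paper determines what is possible in this case, for uniform grids and for predictors that see only the last $k$ solution values. Consistency allows order $k$, but stability allows only a multiple of $\sqrt k$. We give an explicit bound for every $k$ and construct methods that attain it asymptotically (Theorem 5). The result is an analogue of Dahlquist's first barrier [4].

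The closest convergence result known to us is due to Kamijima, Marumo and Takeda [9]. Under the contraction hypothesis (3) below, they obtain order $p$ for Lagrange extrapolation if $\theta<1/(2^p-1)$, so their number of corrector steps grows linearly with $p$. Longer extrapolation formulas have been used to improve stability by Kolafa [10], and by Austin, Chalmers and Warburton [1], who fit polynomials of degree about $\sqrt k$.

On the analytic side, Lachance, Saff and Varga [11] studied polynomials of small maximum norm with a multiple zero at $1$. Borwein, Erdélyi and Kós [3] and Erdélyi [7] bounded the multiplicity of this zero under constraints on the coefficients. For a single linear formula, the order of magnitude $\sqrt k$ can be deduced from the $\ell^1$ and $\ell^2$ cases of [7], whose constants are $2/7$ and $13$ when $\theta\le1/2$. New here are the sharp constant, its dependence on the spectrum and the cycle length, and the lower bound for nonlinear predictors.

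## 2. MULTISTEP METHODS WITH BACK PROJECTION

Let $F$ be a smooth map in $\mathbb R^n$ with Jacobian $J$. A Newton path is a curve $\gamma$ along which $J$ is nonsingular and

$$F(\gamma(\lambda))=(1-\lambda)F(\gamma(0)),\qquad 0\le\lambda\le1 .$$

We put $h=1/N$, $\lambda_i=ih$ and $\gamma_i=\gamma(\lambda_i)$. Given $x^0,\dots,x^{k-1}$, step $i=k,\dots,N$ first computes a prediction

$$y^i=P_i(x^{i-1},\dots,x^{i-k}). \tag{1}$$

It then obtains $x^i$ from $y^i$ by $m$ back projections

$$x\mapsto x-B^{-1}\big(F(x)-(1-\lambda_i)F(\gamma(0))\big), \tag{2}$$

where $B$ approximates $J$. The error is $e^i=x^i-\gamma_i$, and vector norms are Euclidean. If $\|I-B^{-1}J\|\le\kappa<1$ on a ball about $\gamma_i$ that contains $y^i$, then

$$\|x^i-\gamma_i\|\le\theta\,\|y^i-\gamma_i\| \tag{3}$$

with $\theta=\kappa^m$. The factor $\kappa$ corresponds to the tolerance $\eta/2$ of [2].

A linear formula $y^i=\sum_{j=1}^k\alpha_jx^{i-j}$ with real coefficients has the symbol $a(z)=\sum_j\alpha_jz^j$. It is *consistent of order $p$* if it is exact for polynomials of degree less than $p$, or equivalently if $(1-z)^p$ divides $1-a(z)$. Its defect on $\gamma$ is then at most a constant times $h^p\max\|\gamma^{(p)}\|$. For $1\le p\le k$ let $\mathcal A(k,p)$ be the affine space of these symbols, and define

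$$M(k,p)=\min_{a\in\mathcal A(k,p)}\|a\|_\infty,\qquad \|a\|_\infty=\max_{|z|=1}|a(z)|.$$

**Example (secant predictor)** The only element of $\mathcal A(k,k)$ is $1-(1-z)^k$, so $M(k,k)=2^k-1$. Take $k=2$ and one back projection that multiplies the error by $-1/2$. This contraction corresponds to the value $\eta=1$ used in [2]. The errors then satisfy $e^i=-e^{i-1}+\frac12e^{i-2}$, which has a solution growing like $1.366^i$. The formula $y^i=(4x^{i-1}-x^{i-4})/3$ has the same order and $\|a\|_\infty=5/3$. By the next theorem it is stable for $\theta=1/2$.

## 3. A THRESHOLD FOR ARBITRARY PREDICTORS

In this section nothing is assumed about the back projections except (3). The predictors $P_i$ are arbitrary Borel maps, which may depend on $i$, $N$ and $n$. A *run* is any sequence that satisfies (1) and (3). The predictors have *robust order $p$* if every run for every smooth curve $\gamma$ satisfies

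$$\max_{i\le N}\|e^i\|\le c\Big(\max_{i<k}\|e^i\|+h^p\max\|\gamma^{(p)}\|\Big), \tag{4}$$

with $c$ independent of $\gamma$, $N$ and $n$. This requires $p\le k$, since two polynomial curves of degree $k$ can share the starting values and differ at $\lambda_k$.

**Theorem 1 (stability threshold)** *Let $1\le p\le k$ and $0<\theta<1$.*

1. *If $a\in\mathcal A(k,p)$ and $\theta\|a\|_\infty<1$, then the formula $a$ has robust order $p$.*
2. *If $\theta M(k,p)>1$, then no predictors have robust order $p$. More precisely, there are $R>1$ and $c_1,c_2>0$, depending only on $k,p,\theta$, with the following property. For $N\ge k$, $n\ge c_2\log(N+1)$ and any predictors, there are a polynomial curve of degree less than $p$ and a run with*
$$\|e^N\|\ge c_1R^N\max_{i<k}\|e^i\|>0 .$$

**Proof.** Part 1 is a small gain argument. Choose $R>1$ with $q:=\theta\max_{|z|=R}|a|<1$. Let $\tau$ bound the defect, and put $u_i=R^ie^i$. For $i\ge k$,

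$$\|u_i\|\le\theta\Big\|\sum_j\alpha_jR^ju_{i-j}\Big\|+\tau R^i .$$

Let $U_l=(\sum_{i\le l}\|u_i\|^2)^{1/2}$. Parseval's identity gives

$$U_l\le U_{k-1}+qU_l+\tau R^l(1-R^{-2})^{-1/2}.$$

Since $\|e^l\|\le R^{-l}U_l$, we obtain (4).

For part 2 we construct a random curve and random errors in three steps.

*The errors.* Let $M_R$ be the minimum over $\mathcal A(k,p)$ of $\max_{|z|=1/R}|a|$. Since $M_R\ge R^{-k}M(k,p)$, we can fix $R>1$, $M'<M_R$ and $0<\delta<1$ with

$$\theta(1-\delta)M'\ge1+\delta . \tag{5}$$

By the Hahn–Banach theorem there is a complex measure $\mu$ of total variation $1$ on $|z|=1/R$ such that $\operatorname{Re}\int a\,d\mu=M_R$ for all $a\in\mathcal A(k,p)$. Hence $\int|a|^2d|\mu|\ge M_R^2$ for these $a$.

Let $\epsilon^0,\dots,\epsilon^N$ be real centred Gaussian variables with covariances $\operatorname{Re}\int z^{-i}\bar z^{-l}d|\mu|$. Then $\epsilon^i$ has variance $R^{2i}$. For every formula in $\mathcal A(k,p)$ and every $i\ge k$,

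$$f_i(\alpha):=\mathbb E\Big(\sum_j\alpha_j\epsilon^{i-j}\Big)^2=R^{2i}\int|a|^2d|\mu|\ge R^{2i}M_R^2 . \tag{6}$$

*The curve.* Let $\gamma(\lambda)=\sum_{l<p}b_l\lambda^l$, where the $b_l$ are centred Gaussian with variance $\sigma^2$, independent of each other and of $\epsilon$. Put $x^i=\gamma_i+\epsilon^i$. Given $x^{i-1},\dots,x^{i-k}$, the value $\gamma_i$ is Gaussian with variance

$$V_i=\min_{\alpha\in\mathbb R^k}\big(f_i(\alpha)+\sigma^2\|d_i(\alpha)\|^2\big),\qquad d_i(\alpha)=\Big(\sum_j\alpha_j\lambda_{i-j}^l-\lambda_i^l\Big)_{l<p}.$$

The equation $d_i(\alpha)=0$ describes $\mathcal A(k,p)$. Let $\xi_i$ be a Lagrange multiplier for minimizing the convex quadratic $f_i$ under this constraint. By (6), $f_i\ge R^{2i}M_R^2+\xi_i^Td_i$ everywhere, so

$$V_i\ge R^{2i}M_R^2-\|\xi_i\|^2/(4\sigma^2).$$

We fix $\sigma$ so large that $V_i\ge R^{2i}M'^2$ for $k\le i\le N$.

*The run.* Take $n$ independent copies of this construction as coordinates, and define $y^i$ by (1). For a standard Gaussian vector $Z\in\mathbb R^n$, any vector $b$ and any $s>0$,

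$$\mathbb E\,e^{-s\|Z+b\|^2}\le(1+2s)^{-n/2}.$$

Apply Chernoff's bound conditionally on $x^{i-1},\dots,x^{i-k}$, which determine $y^i$. It shows that

$$\|y^i-\gamma_i\|\ge(1-\delta)M'R^i\sqrt n$$

fails with probability at most $e^{-c_\delta n}$, where $c_\delta>0$ depends only on $\delta$. Likewise

$$(1-\delta)R^i\sqrt n\le\|\epsilon^i\|\le(1+\delta)R^i\sqrt n$$

fails with probability at most $2e^{-c_\delta n}$. If $3(N+1)e^{-c_\delta n}<1$, all these inequalities hold simultaneously with positive probability. By (5) they imply (3). Thus $(x^i)$ is a run, and it has the stated growth. □

**Remark** The curves in part 2 can be taken to be Newton paths. We have $p\ge2$ because $M(k,1)=1$. For $n\ge p$ there is almost surely a linear functional $\ell$ with $\ell(b_1)=1$ and $\ell(b_l)=0$ for $l\ge2$. Then $\gamma$ is a Newton path of the polynomial diffeomorphism

$$F(x)=x-b_0-b_1-\sum_{l\ge2}b_l\,\ell(x-b_0)^l .$$

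## 4. THE ROOT CONDITION FOR A FROZEN JACOBIAN

The corrector of Section 3 may behave differently in every step. We now consider the specific corrector (2) with $B=J(\gamma(0))$. Its derivative at $\gamma(\lambda)$ is

$$C(\lambda)=\big(I-B^{-1}J(\gamma(\lambda))\big)^m .$$

Let $K\ne\{0\}$ be a compact subset of the open unit disc $\mathbb D$ that is symmetric about the real axis and star-shaped about $0$. Put $\theta=\max_K|\zeta|$. We write $\mathcal F(K)$ for the class of $C^\infty$ problems for which the spectrum of $C(\lambda)$ lies in $K$ for all $\lambda\in[0,1]$. Define

$$\Omega=\{\mu\in\mathbb C:\ \mu\zeta\ne1\ \text{ for all }\zeta\in K\}.$$

This is a star-shaped domain, different from $\mathbb C$, that contains the disc $|\mu|<1/\theta$. Let $\varphi:\Omega\to\mathbb D$ be the conformal map with

$$\varphi(1)=0,\qquad \varphi(0)=e^{-g}>0 .$$

Then $g$ is the value at $1$ of the Green's function of the complement of $K$ with pole at infinity. For the disc $|\zeta|\le\theta$ we have $g=\log(1/\theta)$. For the interval $[-\theta,\theta]$ we have $g=\operatorname{arcosh}(1/\theta)$.

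Cyclic methods are known to overcome Dahlquist's barrier [5], so we admit them from the start. An *$L$-cyclic $k$-step scheme* predicts

$$y^i=\sum_{j=1}^k\alpha_{r,j}x^{i-j},\qquad r=i\bmod L .$$

Its symbol is the $L\times L$ matrix polynomial

$$A(z)_{rs}=\sum_{j\equiv r-s\ (\mathrm{mod}\ L)}\alpha_{r,j}z^j,\qquad 0\le r,s<L .$$

The row sums of $A$ are the symbols of the individual formulas. Thus consistency of order $p$ means

$$A(z)\mathbf 1=\mathbf 1+O((1-z)^p). \tag{7}$$

For $z\ne0$, the sequence $e^i=z^{-i}v_{i\bmod L}$ solves the test recursion

$$e^i=\zeta\sum_j\alpha_{r,j}e^{i-j} \tag{8}$$

exactly when $v=\zeta A(z)v$. We say that the *root condition* holds if the spectrum of $A(z)$ lies in $\Omega$ for $|z|<1$. It holds *strictly* if this is true for $|z|\le1$.

**Theorem 2 (convergence and divergence)** *Let the scheme be consistent of order $p\ge2$.*

1. *If the root condition holds strictly, then $\max_i\|e^i\|=O(h^p)$ for every problem in $\mathcal F(K)$ and all starting errors of size $O(h^p)$.*
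2. *If the root condition fails, there are $R>1$ and a diffeomorphism of $\mathbb R^3$ in $\mathcal F(K)$ such that, with exact starting values, $\max_i\|e^i\|\ge R^N$ for infinitely many $N$. In these computations every back projection reduces both the error and $\|B^{-1}(F(x)-(1-\lambda_i)F(\gamma(0)))\|$ to at most $\theta^{1/m}$ times its previous value.*

**Proof.** For part 1 we have, uniformly in $i$,

$$y^i-\gamma_i=\sum_j\alpha_{r,j}e^{i-j}+O(h^p),\qquad e^i=C(\lambda_i)(y^i-\gamma_i)+O(\|y^i-\gamma_i\|^2).$$

Let $X^i=(e^{i-1},\dots,e^{i-k})$ for $i\equiv k \pmod L$. Let $\mathcal M(\zeta)$ be the matrix that maps $X^i$ to $X^{i+L}$ in (8). It is a polynomial in $\zeta$.

An eigenvalue $z^{-L}\ne0$ of $\mathcal M(\zeta)$ yields a nonzero solution $z^{-i}v_{i\bmod L}$ of (8). For $\zeta\in K$ the strict root condition therefore forces $|z|>1$. Triangularizing $C(\lambda)$ shows that $\mathcal M(C(\lambda))$ has spectral radius less than $1$. By compactness there is an $l$ with $\|\mathcal M(C(\lambda))^l\|\le1/4$ for all $\lambda$. As long as $X^i$ is small, it follows that

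$$\|X^{i+lL}\|\le\tfrac14\|X^i\|+O\big(h\|X^i\|+\|X^i\|^2+h^p\big).$$

For small $h$ the assertion follows by induction.

For part 2 let $v=\zeta A(z_0)v$ with $v\ne0$, $\zeta\in K$ and $0<|z_0|<1$. Choose $\xi\in\mathbb C$ with $\xi^m=\zeta$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/3,\infty)$. Let $\mathcal E$ be the Fréchet space of smooth complex functions supported in $[1/3,2/3]$. For $q\in\mathcal E$ define a diffeomorphism of $\mathbb R\times\mathbb C$ by

$$F(s,w)=\big(s-1,\ (1-\xi\chi(s))(w-q(s))\big).$$

The Newton path from the origin is $(\lambda,q(\lambda))$, and $B=I$. The eigenvalues of $C(\lambda)$ are $0$, $\chi^m\zeta$ and $\chi^m\bar\zeta$, so the problem belongs to $\mathcal F(K)$.

Since $p\ge2$, the component $s$ is predicted exactly. Each back projection then multiplies $w-q(\lambda_i)$ by $\xi\chi(\lambda_i)$, which proves the last assertion. For $N\ge3k$ we have $w^i=0$ while $\lambda_i<1/3$, and hence

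$$w^i=\zeta\sum_j\alpha_{r,j}w^{i-j}+(1-\zeta)q(\lambda_i)\qquad(i\ge k).$$

Let $N$ be large and $i_0=\lfloor N/2\rfloor$. Prescribe $q=0$ at all grid points except those with $i_0\le i<i_0+k$. At these points choose $q(\lambda_i)$ successively so that $w^i=z_0^{\,i_0-i}v_{i\bmod L}$. The chosen values are bounded independently of $N$, and by (8) the formula for $w^i$ persists for all $i\ge i_0$.

Interpolation by bumps of width $h$ gives $q_N\in\mathcal E$ whose $C^l$ norm is $O(N^l)$ for each $l$. The error for $q_N$ is at least a constant times $|z_0|^{-N/2}$. With $R=|z_0|^{-1/3}$, the continuous seminorms

$$q\mapsto R^{-N}\max_i|w^i-q(\lambda_i)|$$

are therefore not equicontinuous. By the Banach–Steinhaus theorem they are unbounded at some $q\in\mathcal E$. □

Thus a rule that renews the Jacobian only when a contractivity test with threshold $\theta^{1/m}$ fails is never activated in this example.

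## 5. THE ORDER BARRIER

We first quantify how a multiple zero at $1$ makes a polynomial small on a neighbouring arc. The lemma is an estimate of Bernstein–Walsh type, as in [11].

**Lemma 1 (effect of a multiple zero)** *Let $Q\ne0$ have degree at most $k$ and a zero of order at least $p\ge1$ at $1$. Put $\beta=p/k$ and*

$$\Lambda=\{e^{\mathrm i\omega}:|\sin(\omega/2)|\ge\beta\},$$

*and let $\Lambda^c$ be the rest of the unit circle. Then $\|Q\|_\infty=\max_\Lambda|Q|$, and*

$$\frac1{2\pi}\int_{\Lambda^c}\log\frac{|Q(e^{\mathrm i\omega})|}{\|Q\|_\infty}\,d\omega\le-\frac{p^2}{2k}.$$

**Proof.** If $p=k$, then $Q$ is a multiple of $(1-z)^k$ and the left side equals $-k\log2$. For $p<k$ put $b=\sqrt{(1-\beta)/(1+\beta)}$ and

$$z(u)=\frac{(b-u)(1+bu)}{(b+u)(1-bu)},\qquad \Phi(u)=u^p\Big(\frac{1+bu}{b+u}\Big)^k .$$

We have

$$\frac{1+z}{1-z}=\frac{b}{1-b^2}\Big(\frac1u-u\Big).$$

Hence $z(u)$ maps the right half of $\mathbb D$ conformally onto $\mathbb D$, with $z(b)=0$ and $z(0)=1$. It maps the unit circle onto $\Lambda$ and the open vertical diameter onto $\Lambda^c$.

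The quotient $Q(z(u))/\Phi(u)$ is holomorphic for $|u|\le1$, and $|\Phi|=1$ on $|u|=1$. Therefore

$$|Q(z(u))|\le|\Phi(u)|\max_\Lambda|Q|\qquad(|u|\le1). \tag{9}$$

On the vertical diameter put $t=|u|^2$, so that $|\Phi|^2=t^p(1+b^2t)^k(b^2+t)^{-k}$. Then

$$t\frac{d}{dt}\log|\Phi|^2=p-\frac{k(1-b^4)t}{(1+b^2t)(b^2+t)}\ge p-k\frac{1-b^2}{1+b^2}=0 .$$

So $|\Phi|\le1$ there, and (9) gives the first assertion.

As a function of $z$, $\log|\Phi|-p\log|1-z|$ is harmonic in $\mathbb D$ and continuous on its closure. The mean of $\log|\Phi|$ over $|z|=1$ thus equals

$$\log\Phi(b)=-\frac k2\big[(1+\beta)\log(1+\beta)+(1-\beta)\log(1-\beta)\big]\le-\frac{k\beta^2}2 .$$

Since $\log|\Phi|=0$ on $\Lambda$, the second assertion follows from (9). □

To use the root condition we compose the symbol with $\varphi$. This device is familiar from Tannenbaum's solution of the gain margin problem [13].

**Theorem 3 (order barrier)** *If an $L$-cyclic $k$-step scheme is consistent of order $p$ and satisfies the root condition, then*

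$$p\le\sqrt{2kLg}+2L\log\Gamma,\qquad \Gamma=\frac{14k^2}{1-\theta}.$$

*If $K$ is the disc $|\zeta|\le\theta$, one may take $\Gamma=(1+\theta)/(1-\theta)$.*

**Proof.** Multiplying $z$ by an $L$-th root of unity changes $A(z)$ by a diagonal similarity. Hence

$$\det(I-A(z))=Q(z^L)$$

for a polynomial $Q$ of degree at most $k$ with $Q(0)=1$. Adding all other columns of $I-A(z)$ to the first and using (7), we see that $Q$ has a zero of order at least $p$ at $1$.

Put $d=1/\theta-1$. We claim that

$$\|Q\|_\infty\le(d\,\Gamma)^L . \tag{10}$$

For the disc this is immediate, since the eigenvalues of $A(z)$ have modulus at most $1/\theta$ for $|z|\le1$.

In general choose $\zeta_0\in K$ with $|\zeta_0|=\theta$. The domain $\Omega$ omits the ray $\{t/\zeta_0:t\ge1\}$. It therefore lies in the image of $\mathbb D$ under the Koebe map $\mathcal K(u)=4u/(\zeta_0(1+u)^2)$. The matrix function $G(z)=\mathcal K^{-1}(A(z))$ is holomorphic in $\mathbb D$, vanishes at $0$ and has spectral radius less than $1$. Schwarz's lemma gives $|\operatorname{tr}G(z)^l|\le L|z|^l$ for all $l\ge1$, so that the spectral radius of $G(z)$ is at most $|z|$.

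On $|z|=e^{-1/k}$ the eigenvalues of $A(z)$ are consequently bounded by $4k^2/\theta$. Since $Q(z^L)$ has degree at most $kL$, we obtain

$$\|Q\|_\infty\le e^L(1+4k^2/\theta)^L\le(14k^2/\theta)^L,$$

which is (10).

Now consider the holomorphic function $w(z)=\det\varphi(A(z))$ on $\mathbb D$. It satisfies $|w|\le1$ and $w(0)=e^{-Lg}$. The disc $|\mu-1|<d$ lies in $\Omega$, so Schwarz's lemma gives $|\varphi(\mu)|\le|1-\mu|/d$ throughout $\Omega$. Thus

$$|w(z)|\le\min\{1,\ d^{-L}|Q(z^L)|\}.$$

Apply Jensen's inequality on circles whose radius tends to $1$. The normalized length of $\Lambda^c$ is $\frac2\pi\arcsin\beta\le p/k$. With Lemma 1 and (10) we find

$$-Lg\le\frac1{2\pi}\int_{\Lambda^c}\log\big(d^{-L}|Q(e^{\mathrm i\omega})|\big)\,d\omega\le-\frac{p^2}{2k}+\frac pkL\log\Gamma .$$

Hence $p(p-2L\log\Gamma)\le2kLg$, which implies the assertion. □

## 6. METHODS THAT ATTAIN THE BARRIER

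A zero of order about $\sqrt{2k\tau}$ at $1$ imitates the singular inner function

$$S(z)=\exp\Big(-\tau\,\frac{1+z}{1-z}\Big).$$

The next lemma makes this precise. Its polynomials are built from the reversed circular Jacobi polynomials [8], but the properties we need are derived directly.

**Lemma 2 (approximation of $S$)** *Let $p=p_k$ satisfy $p^2/(2k)\to\tau>0$. For large $k$ there are real polynomials $W_k$ of degree $k$, divisible by $(1-z)^p$, such that $(1-z)^3(W_k-S)\to0$ uniformly on $\mathbb D$.*

**Proof.** Let $f(z)$ be the coefficient of $t^{k-p}$ in $(1-tz)^{-p}(1-t)^{-p-1}$. Its reversal $f^*(z)=z^{k-p}f(1/z)$ is the same coefficient of $(1-tz)^{-p-1}(1-t)^{-p}$. From $t(1-z)=(1-tz)-(1-t)$ we get $(1-z)f'=p(f-f^*)$. Hence every real multiple $W$ of $(1-z)^pf$ satisfies

$$(1-z)W'(z)=-(-1)^pp\,z^kW(1/z).$$

For $z=e^{\mathrm i\omega}$ with $0<\omega<2\pi$, let a dot denote $d/d\omega$. The equation becomes

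$$\dot W=\sigma\varepsilon\overline W,\qquad \sigma=\frac p{|1-z|},\quad \varepsilon=(-1)^pe^{\mathrm i\nu\omega},\quad \nu=k+\tfrac12 . \tag{11}$$

A nonzero solution of (11) vanishes nowhere, so we can normalize $W(-1)=1$.

*Bounds.* We use an energy of Sonin type. Put

$$\rho=2\sigma/\nu,\qquad Y=\bar\varepsilon W^2,\qquad E=|W|^2+\rho\operatorname{Im}Y .$$

By (11), $|W|^2$ has derivative $2\sigma\operatorname{Re}Y$, and $\operatorname{Im}Y$ has derivative $-\nu\operatorname{Re}Y$. Thus $\dot E=\dot\rho\operatorname{Im}Y$.

On $\Lambda$ we have $\rho\le k/\nu<1$ and $E\ge(1-\rho)|W|^2$. As $\omega$ moves away from $\pi$, the quantity $\rho$ increases, and so $(1-\rho)E$ does not increase. Its value at $\pi$ is at most $1$. Therefore $|W|\le1/(1-\rho)$ on $\Lambda$.

By Lemma 1 it follows that $|W|\le2\nu$ on the whole circle. Where $\rho\le1/2$ we have $|W|\le2$. Elsewhere $|1-z|<4p/\nu$, and so $|1-z|^2|W|\le32p^2/\nu$. Consequently $(1-z)^2W_k$ is bounded on the circle, uniformly in $k$.

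*Convergence.* Put $U=W+\mathrm i(\sigma/\nu)\varepsilon\overline W$. Then (11) gives

$$\dot U=\mathrm i\frac{\sigma^2}\nu W+\mathrm i\frac{\dot\sigma}\nu\varepsilon\overline W .$$

On a fixed arc $|1-z|\ge\delta$ the function $W$ is bounded, and $\sigma/\nu$ and $\dot\sigma/\nu$ tend to zero uniformly. Moreover

$$\mathrm i\frac{\sigma^2}{\nu}\to\frac{\mathrm i\tau}{2\sin^2(\omega/2)}=\frac{\dot S}{S}$$

uniformly, and $|S|=1$. Thus the derivative of $U/S$ tends to zero uniformly, while its value at $\omega=\pi$ tends to $1$. It follows that $W_k\to S$ uniformly on the arc.

On the remaining arc, $(1-z)^3(W_k-S)=O(\delta)$. Since this function is continuous on $\overline{\mathbb D}$, the maximum principle completes the proof. □

**Theorem 4 (attainment)** *Fix $K$, $L$ and $0<\epsilon<1$. For all sufficiently large $k$ there is an $L$-cyclic $k$-step scheme that satisfies the root condition strictly and is consistent of an order $p\ge(1-\epsilon)\sqrt{2kLg}$.*

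**Proof.** *One formula.* Let $L=1$, $\tau=(1-\epsilon)^2g$ and $p=\lceil\sqrt{2k\tau}\,\rceil$. Choose $0<\varrho<1$ with $e^{\tau-g}(2/(1+\varrho))^3<1$, and define

$$u(z)=e^{\tau-g}\Big(\frac{1-z}{1-\varrho z}\Big)^3S(z).$$

This function is continuous on $\overline{\mathbb D}$, with $\|u\|_\infty<1$ and $u(0)=e^{-g}$. The inverse map $\psi=\varphi^{-1}$ has real Taylor coefficients, because $\Omega$ is symmetric. Hence $a_\infty=\psi\circ u$ has real coefficients, vanishes at $0$ and maps $\overline{\mathbb D}$ onto a compact subset of $\Omega$.

We can write

$$1-a_\infty=(1-z)^3S\,T,\qquad T=\frac{e^{\tau-g}}{(1-\varrho z)^3}\cdot\frac{1-\psi(u)}{u}.$$

Since $\psi(0)=1$, the function $T$ is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Its Fejér means $T_l$ are real polynomials of degree at most $l$ that converge to $T$ uniformly.

Put $l=\lfloor\sqrt k\rfloor$ and $Q_k=(1-z)^3W_{k-l-3}T_l$, where $W_{k-l-3}$ is the polynomial of Lemma 2 with a $p$-fold zero. Then $Q_k\to1-a_\infty$ uniformly. The symbols

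$$a_k=1-Q_k/Q_k(0)$$

belong to $\mathcal A(k,p)$ and converge uniformly to $a_\infty$. For large $k$ they therefore map $\overline{\mathbb D}$ into $\Omega$.

*Several formulas.* Let $L>1$ and $k'=\lfloor k/L\rfloor-1$. By the first part there is an $a\in\mathcal A(k',q)$ with $a(\overline{\mathbb D})\subset\Omega$, where $q=\lceil(1-\epsilon/2)\sqrt{2k'g}\,\rceil$. Put $p=Lq$. For large $k$ this is at least $(1-\epsilon)\sqrt{2kLg}$. We construct a scheme of order $p$ whose symbol has $a(z^L)$ as its only eigenvalue.

For $t$ near $1$ define vectors $u(t)$ and $v(t)$ by

$$u_r(t)=\Big(\frac{1-a(t)}t\Big)^r,\qquad v_r(t)=t^{-r/L},\qquad 0\le r<L .$$

Let $Z$ be the nilpotent shift, with $(Zu)_r=u_{r+1}$ for $r<L-1$ and $(Zu)_{L-1}=0$. The vectors $(aI+tZ)u$ and $u$ differ only in the last component, by $(1-a)^L/t^{L-1}$. Thus

$$(aI+tZ)u=u+O((1-t)^p).$$

Let $\pi(t)$ be the Taylor polynomial of $v-u$ at $1$ of degree less than $p$. Its component $\pi_0$ vanishes. With $\mathbf e_0=(1,0,\dots,0)^T$, the matrix $U=I+\pi\mathbf e_0^T$ therefore has the polynomial inverse $I-\pi\mathbf e_0^T$, and $Uu=v+O((1-t)^p)$. Define

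$$\tilde A(t)=a(t)I+t\,U(t)ZU(t)^{-1}.$$

This is a real matrix polynomial with $\tilde A(0)=0$, and its only eigenvalue is $a(t)$. It satisfies $\tilde Av=v+O((1-t)^p)$. Its degree is at most $\max\{k',2p-1\}$, which equals $k'$ for large $k$.

Finally put $A(z)_{rs}=z^{r-s}\tilde A(z^L)_{rs}$. The exponents in this entry are congruent to $r-s$ modulo $L$ and lie between $1$ and $Lk'+L-1\le k$. So $A$ is the symbol of an $L$-cyclic $k$-step scheme. The relation for $v$ gives (7). For $z\ne0$ the matrix $A(z)$ is similar to $\tilde A(z^L)$, and $A(0)=0$, so the root condition holds strictly. □

## 7. THE HIGHEST ATTAINABLE ORDER

**Theorem 5 (highest order)**

1. *Fix $0<\theta<1$. Let $p^\star(k)$ be the highest robust order of any predictors (1), linear or not. Then for every $k$*
$$p^\star(k)\le\sqrt{2k\log(1/\theta)}+2\log\frac{1+\theta}{1-\theta},$$
*and $p^\star(k)\sim\sqrt{2k\log(1/\theta)}$ as $k\to\infty$. A single linear formula attains this order asymptotically.*
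2. *Fix $K$, $L$ and $m$, and let the Jacobian be frozen. Consider the largest $p$ for which some $L$-cyclic $k$-step scheme, consistent of order $p$, has errors $O(h^p)$ from exact starting values on every problem in $\mathcal F(K)$. This $p$ is asymptotic to $\sqrt{2kLg}$ as $k\to\infty$.*

**Proof.** By Theorem 1, robust order $p$ implies $\theta M(k,p)\le1$. By the maximum principle, a minimizing symbol then satisfies the root condition for the disc $|\zeta|\le\theta$, and Theorem 3 gives the bound. Conversely, the strict root condition for this disc means $\theta\|a\|_\infty<1$. So the formulas of Theorem 4 with $L=1$ have the required robust order. Part 2 follows from Theorems 2, 3 and 4. □

We add four comments.

1. With one back projection that halves the error, the robust order is at most $1.18\sqrt k+2.2$. Conversely, any order is attainable with a single back projection, provided that about $p^2/(2\log(1/\kappa))$ past values are used. For $k=p$ the threshold of Theorem 1 is the condition of [9], which therefore cannot be relaxed beyond equality for any predictor.

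2. For a frozen Jacobian and a disc of radius $\kappa^m$, the barrier is asymptotic to $\sqrt{2kLm\log(1/\kappa)}$. Cycling through $L$ formulas thus has the same effect as taking $L$ times as many back projections, without further evaluations of $F$. If only (3) is known, Theorem 1 shows that cycling does not move the threshold.

3. The restriction to fixed $L$ in part 2 is essential. As in block methods [12], one can predict each block of $p$ points by Lagrange extrapolation from the preceding block. Then $L=p$ and $k=2p-1$. The extrapolation matrix represents a shift on polynomials and is unipotent. Hence $z^L$ is the only eigenvalue of $A(z)$, and the strict root condition holds for every $K$.

4. The number $e^{-g}$ is the optimal convergence factor of semi-iterative methods for the spectral set $K$ [6]. For a real spectrum, the barrier is thus governed by the Chebyshev rate, although the back projections themselves are not accelerated.

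## 8. CONCLUSIONS

Back projection with a fixed contraction factor does not remove the need for a stability analysis. It replaces Dahlquist's root condition by another one, which a contractivity test does not verify. The resulting barrier grows like $\sqrt k$, and its leading constant has been determined for arbitrary predictors under (3) and for cyclic linear schemes with a frozen Jacobian.

The upper bounds hold for every $k$. The matching constructions are asymptotic in $k$, and their error constants depend on $k$. The lower bound for nonlinear predictors uses a dimension that grows like $\log N$. Variable stepsizes, and predictors that also use derivative values or stored corrections, are not covered.
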